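# Exact Step-Size Conditions for Adaptive Primal-Dual Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for policy evaluation have two step sizes, and their standard analyses either fix the ratio of the two or send it to infinity. We ask how much the step sizes may vary. For positive definite matrix steps, we give an exact answer on every problem with at least two features. Small, arbitrarily varying steps are safe if and only if the lower bound imposed on the dual-to-primal ratio exceeds $\|C^{-1}A\|^2$, where $A$ is the temporal-difference matrix and $C$ the feature covariance. This threshold is the same for the batch gradient method, SVRG, SAGA and GTD2, and $\ell_2$-regularization does not lower it. With smoothness $L$ and covariance condition number $\kappa$, accelerating the dual update raises the safe primal step from order $1/(L\kappa)$ to $1/(L\sqrt\kappa)$. No linear time-invariant first-order dual update does better, although a fixed step can be of order $1/L$. Finally, GTD2 can diverge on on-policy data with nonincreasing scalar Robbins–Monro steps whose ratio is bounded and as large as desired.

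## 1. Introduction

With linear features and a fixed dataset, policy evaluation can be posed as a quadratic saddle-point problem. GTD2 (Sutton et al., 2009) is stochastic gradient descent-ascent on this problem. Du et al. (2017) proved linear convergence for the primal-dual batch gradient method (PDBG) and for versions based on SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014).

Each method has a primal and a dual step size. The potential function of Du et al. depends on the ratio of the two. They advise keeping this ratio roughly constant, and leave the automatic adjustment of step sizes open. The original proof for GTD2 also fixes the ratio, while two-time-scale theory (Borkar, 1997) sends it to infinity.

A rule that adapts the two steps separately will change their ratio, so we ask how much variation these methods tolerate. Since every fixed ratio works when the steps are small, one might expect no restriction. There is one, and we determine it exactly for matrix-valued steps. We also find how far a better dual update can relax it, and show that it persists for scalar steps.

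The closest earlier results are of three kinds.

- **Sufficient conditions.** A large ratio suffices for nonconvex problems that are strongly concave in the dual (Lin et al., 2020), also with adaptive matrices (Huang et al., 2023). Our potential function is of the type used by Yang et al. (2020) and Doan (2022). Goldstein et al. (2015) instead require summable changes in the steps. Our contribution is the exact condition, including its necessity on every instance.
- **Counterexamples.** Yang et al. (2022) and Ha (2026) construct nonconvex problems on which a small ratio fails even when held fixed. Baelde (2026) finds parametric resonance in primal-dual learning when the environment is periodic. Our problems are stationary and convex-concave, and only the steps vary.
- **Absolute stability.** Our frequency conditions are instances of the circle criterion (Zames, 1966; see Lessard et al., 2016, for such tools in optimization). Criteria of this type are necessary against perturbations with memory (Megretski & Treil, 1993), but in general not against memoryless ones (Pyatnitskii, 1973). We show that for descent methods, one spare dimension can replace the memory.

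## 2. Preliminaries

### 2.1. Saddle-point formulation

The dataset has $n$ transitions with features $\phi_t,\phi_t'\in\mathbb R^d$ and rewards $r_t$. For a discount factor $\gamma\in(0,1)$, let $A,b,C$ be the averages of
$$A_t=\phi_t(\phi_t-\gamma\phi_t')^T,\qquad b_t=r_t\phi_t,\qquad C_t=\phi_t\phi_t^T .$$

**Assumption 1.** $A$ is nonsingular and $C$ is positive definite.

We assume this throughout. For $\rho\ge0$, the regularized empirical mean squared projected Bellman error is $\frac12\|A\theta-b\|_{C^{-1}}^2+\frac\rho2\|\theta\|^2$. It equals the maximum over $w$ of
$$\mathcal L(\theta,w)=\tfrac\rho2\|\theta\|^2+w^T(b-A\theta)-\tfrac12\|w\|_C^2 .$$
Let $(\theta_\star,w_\star)$ be the saddle point, and define
$$S=\rho I+A^TC^{-1}A,\qquad J=C^{-1}A,\qquad \beta_\star=\|J\|^2 .$$
Write $L_\rho$ and $\mu_\rho$ for the largest and smallest eigenvalues of $S$. The number $\beta_\star$ is the squared Lipschitz constant of the best response $\theta\mapsto C^{-1}(b-A\theta)$. It satisfies $\beta_\star\le L_0/\lambda_{\min}(C)$.

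### 2.2. Variable step sizes

A *schedule* is a sequence of symmetric positive definite matrices $P_m,Q_m$. It defines the iteration
$$\theta_{m+1}=\theta_m-P_m(\rho\theta_m-A^Tw_m),\tag{1}$$
$$w_{m+1}=w_m+Q_m(b-A\theta_m-Cw_m).\tag{2}$$
PDBG is the case of constant multiples of the identity. We call $\beta_m=\lambda_{\min}(Q_m)/\lambda_{\max}(P_m)$ the *ratio*, and put
$$\eta_m=\min\{\mu_\rho\lambda_{\min}(P_m),\ \lambda_{\min}(C)\lambda_{\min}(Q_m)\}.$$

The error is $z=(x,y)=(\theta-\theta_\star,\,w-w_\star)$. We measure it by the positive definite form
$$V(z)=\tfrac12\|x\|_S^2+\tfrac12\|v\|_C^2,\qquad v=y+Jx,$$
where $v$ is the deviation of $w$ from the best response.

A deterministic schedule *diverges* if $\theta_m$ is unbounded for almost every initial point. The initial errors that give bounded $\theta_m$ form a linear subspace, so one unbounded trajectory proves divergence.

## 3. The Batch Gradient Method

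Our main result is proved in Appendices A and B.

**Theorem 1.** *Let $\sigma_\theta>0$ and $0<\sigma_w\le\bar\sigma_w<2/\lambda_{\max}(C)$, and define*
$$\Gamma=\tfrac12S+\tfrac1{\sigma_w}A^TC^{-2}A .$$

*(a) Suppose $\sigma_\theta\lambda_{\max}(\Gamma)<1$, and let $\delta=1-\max\{\sigma_\theta\lambda_{\max}(\Gamma),\ \bar\sigma_w\lambda_{\max}(C)/2\}$. Every schedule with $P_m\preceq\sigma_\theta I$ and $\sigma_wI\preceq Q_m\preceq\bar\sigma_wI$ satisfies*
$$V(z_{m+1})\le(1-\delta\eta_m/4)\,V(z_m).$$

*(b) Suppose $\sigma_\theta\lambda_{\max}(\Gamma)>1$ and $d\ge2$. Then some periodic schedule with $P_m\preceq\sigma_\theta I$ and $Q_m=\sigma_wI$ diverges.*

The first term of $\Gamma$ gives the usual restriction $\sigma_\theta<2/L_\rho$ for gradient descent. The second accounts for the lag of $w$ behind the best response. For small steps, the condition reduces to $\sigma_w/\sigma_\theta>\beta_\star$. This does not involve $\rho$, so strong convexity in $\theta$ gives no protection.

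The step sizes of Du et al. have ratio $8L_\rho/\lambda_{\min}(C)\ge8\beta_\star$, chosen to make the iteration matrix diagonalizable. They satisfy $\sigma_\theta\lambda_{\max}(\Gamma)\le\frac1{18}+\frac18$. Their primal step can therefore be replaced by any smaller positive definite matrix at each iteration, and $V$ still contracts.

Below $\beta_\star$, the ratio can still vary within a band. The next theorem, proved in Appendix C, quantifies "roughly constant."

**Theorem 2.** *Let $0<\beta_-<\beta_+<\infty$, and consider schedules with $Q_m=\sigma_mI$ and $(\sigma_m/\beta_+)I\preceq P_m\preceq(\sigma_m/\beta_-)I$. If*
$$\beta_-^{-1/2}-\beta_+^{-1/2}<\beta_\star^{-1/2},\tag{3}$$
*then there are $h_0,c,K>0$ such that every such schedule with $\sigma_m\le h_0$ satisfies*
$$\|z_m\|^2\le K\exp\Big(-c\sum_{i<m}\sigma_i\Big)\|z_0\|^2 .$$
*Conversely, suppose (3) fails, $d\ge2$, $\rho=0$, and $A$ and $C$ are multiples of the identity. Then for every constant $\sigma_m=\sigma>0$, some such schedule diverges.*

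In the worst case, the tolerable relative variation around a ratio $\beta\ll\beta_\star$ is thus about $2\sqrt{\beta/\beta_\star}$.

## 4. Stochastic Variance Reduction Methods

Let $B_t(\theta,w)=(\rho\theta-A_t^Tw,\ A_t\theta-b_t+C_tw)$. The stochastic methods replace the average of the $B_t$ in (1)–(2) by an estimate based on a uniformly random index $t$. GTD2 uses $B_t$ at the current point. SVRG and SAGA use
$$B_t(\theta,w)-B_t(\theta^{(t)},w^{(t)})+\frac1n\sum_{s=1}^nB_s(\theta^{(s)},w^{(s)}),$$
where all stored points $(\theta^{(s)},w^{(s)})$ start at the initial point. SVRG resets all of them to the current point every $N$ steps. SAGA resets only the sampled one, and for SAGA we put $N=n$.

The matrices $P_m,Q_m$ may depend arbitrarily on the past, but are chosen before the current index is drawn. The following theorem is proved in Appendix D.

**Theorem 3.** *(a) Let $\beta>\beta_\star$ and $\delta=(1-\beta_\star/\beta)/2$. There is $h_0>0$, depending only on the problem, $\beta$ and $N$, such that the following hold whenever $\beta_m\ge\beta$ and $\|P_m\|,\|Q_m\|\le h_0$.*

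- *If $\eta_m\ge\eta>0$, then SVRG and SAGA satisfy*
$$\mathbb E\,V(z_m)\le\big(1-\min\{\delta\eta/8,\ 1/(4N)\}\big)^mV(z_0).$$
- *If $\sum\eta_m=\infty$ and $\sum(\|P_m\|^2+\|Q_m\|^2)<\infty$, then GTD2 converges almost surely.*

*(b) Let $0<\beta\le\beta_\star$ and $d\ge2$. For every $0<\sigma_w<2/\lambda_{\max}(C)$, there is a periodic schedule with $Q_m=\sigma_wI$ and $\beta_m\ge\beta$ under which $\mathbb E\|\theta_m\|$ is unbounded for all three methods, from almost every initial point.*

The theorem identifies the threshold for the ratio. We have not optimized $h_0$, and claim no improvement in running time over fixed steps.

## 5. Comparison of Different Dual Updates

Since the restriction comes from the lag of $w$, a faster dual update should relax it. Following Lessard et al. (2016), a *linear dual solver* keeps finitely many vectors $\xi_m=(\xi_m^1,\dots,\xi_m^r)$ in $\mathbb R^d$ and evaluates one dual gradient per iteration:
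$$\nabla_m=b-A\theta_m-C(a^T\xi_m),\qquad \xi_{m+1}=F\xi_m+p\nabla_m,\qquad w_m=q^T\xi_m+s\nabla_m .\tag{4}$$
The constants $F\in\mathbb R^{r\times r}$, $a,p,q\in\mathbb R^r$ and $s\in\mathbb R$ specify linear combinations of these vectors. This class includes simultaneous, alternating, optimistic, heavy-ball and Nesterov updates.

For a scalar $c$, put
$$F_c=F-cpa^T,\qquad k_0(c)=s,\qquad k_j(c)=(q-csa)^TF_c^{j-1}p\quad(j\ge1).$$
The solver is *valid at $c$* if $F_c$ has spectral radius below one and $c\sum_jk_j(c)=1$. Validity at the eigenvalues of $C$ ensures that $w_m$ tends to the best response when $\theta$ is frozen. The solver's *error polynomials* are
$$e_j(c)=1-c\sum_{i<j}k_i(c).$$
They satisfy $e_j(0)=1$ and $\deg e_j\le j$. For (2) with $Q_m=\sigma_wI$, we have $e_j(c)=(1-\sigma_wc)^{j-1}$ for $j\ge1$. Define
$$R_j=A^Te_j(C)C^{-1}A,\qquad \Gamma(\omega)=\tfrac12S+\sum_{j\ge1}\cos(j\omega)R_j,\qquad \bar\Gamma=\max_\omega\lambda_{\max}(\Gamma(\omega)).$$

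**Theorem 4.** *Combine (1) with a linear dual solver that is valid at the eigenvalues of $C$.*

*(a) If $\sigma_\theta\bar\Gamma<1$, then $\theta_m\to\theta_\star$ linearly whenever $p_0I\preceq P_m\preceq\sigma_\theta I$ for some $p_0>0$.*

*(b) If $\sigma_\theta\bar\Gamma>1$ and $d\ge2$, then some periodic schedule with $0\prec P_m\preceq\sigma_\theta I$ diverges.*

Because this criterion is exact, we can optimize over solvers. Let $\mathcal P$ be the class of problems with a given $d\ge2$, $\rho=0$, $S\preceq LI$, and the spectrum of $C$ in $[\lambda/\kappa,\lambda]$.

**Theorem 5.** *Nesterov's method has $\bar\Gamma\le3L\sqrt\kappa$ on all of $\mathcal P$. Every linear dual solver that is valid on $[\lambda/\kappa,\lambda]$ has $\bar\Gamma\ge L\sqrt\kappa/160$ on some problem in $\mathcal P$.*

These theorems are proved in Appendices B and E. Table 1 compares them with a fixed step, which is treated in Appendix A.

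**Table 1.** Supremum of the bounds $\sigma_\theta$ that are safe on all of $\mathcal P$.

| Primal matrix | Dual update | Safe $\sigma_\theta$ |
|---|---|---|
| fixed | gradient step, $\sigma_w<2/\lambda$ | at least $1/L$ |
| variable | gradient step, $\sigma_w<2/\lambda$ | exactly $\big(L/2+L\kappa/(\lambda\sigma_w)\big)^{-1}$ |
| variable | Nesterov | at least $1/(3L\sqrt\kappa)$ |
| variable | any linear solver | at most $160/(L\sqrt\kappa)$ |

## 6. Extensions

### 6.1. Scalar step sizes

The convergence results above cover scalar steps, but the divergent schedules use full matrices. A restriction of the same order arises for scalar steps. Call a schedule $P_m=\sigma_{\theta,m}I$, $Q_m=\sigma_{w,m}I$ *regular* if its ratio is bounded and both sequences are nonincreasing, with infinite sum and finite sum of squares.

**Theorem 6.** *Let $\rho=0$.*

*(a) If $C$ commutes with $AA^T$, then some regular schedule with $\beta_m\ge\beta_\star/3.05$ diverges.*

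*(b) For each $\gamma\in[3/4,1)$ there is a constant $k$ with the following property. For all large $\kappa$, there is an on-policy dataset with $d=2$ and covariance condition number $\kappa$ on which some regular schedule with $\beta_m\ge\kappa/k$ diverges.*

*In both cases, the expected iterates of GTD2, SVRG and SAGA diverge as well.*

The proof is in Appendix F. For an example, take two alternating states with features $\pm1$, zero rewards and $\gamma\ge3/4$. Then $\beta_\star=(1+\gamma)^2>3.05$, and GTD2 has no sampling noise. It diverges under a regular schedule whose dual step is never smaller than its primal step.

### 6.2. Nonquadratic objectives

The proof of Theorem 1 uses only $S\succ0$ and $C\succ0$. It therefore applies to the linearization of any twice continuously differentiable $\mathcal L$ at a stationary point where
$$C=-\nabla^2_{ww}\mathcal L\succ0,\qquad A=-\nabla^2_{w\theta}\mathcal L,\qquad S=\nabla^2_{\theta\theta}\mathcal L+A^TC^{-1}A\succ0 .$$
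Under the conditions of part (a) with $\inf\eta_m>0$, the uniform contraction absorbs the higher-order terms, giving local linear convergence. Under those of part (b), the linearized period map has an eigenvalue above one, so the point is unstable.

## 7. Conclusions

We determined when primal-dual policy evaluation tolerates arbitrarily varying matrix steps. A large step-size ratio is unnecessary for fixed steps and necessary for freely varying ones. The best linear dual solver reduces the resulting loss in step size from $\kappa$ to $\sqrt\kappa$.

Any adaptive rule can be made safe by clipping its steps as in Theorem 1, with a positive floor. Our divergent schedules are constructed, so they do not show that a particular rule such as Adam fails. The exact threshold for scalar or diagonal steps on a general problem remains open.

## A. Analysis of the Potential Function

Consider one step of (1)–(2), and mark new values by $+$. The primal gradient is
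$$g=\rho\theta-A^Tw=Sx-J^TCv .$$
The increments of $x$ and $v$ are $\Delta=-Pg$ and $\Delta'=J\Delta-QCv$. Put
$$D=\|\Delta\|_{P^{-1}}^2+\|\Delta'\|_{Q^{-1}}^2 .$$

**Lemma 1.** *Suppose that, for some $\delta>0$,*
$$\tfrac12S+J^TQ^{-1}J\preceq(1-\delta)P^{-1},\qquad \tfrac12C\preceq(1-\delta)Q^{-1}.\tag{5}$$
*Then $V(z^+)\le V(z)-\delta D$, $\ V(z^+-z)\le D$, and $D\ge\eta V(z)/4$.*

*Proof.* Expanding $V$ and substituting $Sx=g+J^TCv$ gives
$$V(z^+)-V(z)=\Delta^Tg+(J\Delta+\Delta')^TCv+\tfrac12\|\Delta\|_S^2+\tfrac12\|\Delta'\|_C^2 .$$
Since $g=-P^{-1}\Delta$ and $Cv=Q^{-1}(J\Delta-\Delta')$, this becomes
$$V(z^+)-V(z)=-\Delta^T\big(P^{-1}-\tfrac12S-J^TQ^{-1}J\big)\Delta-\Delta'^T\big(Q^{-1}-\tfrac12C\big)\Delta' .$$
The first claim now follows from (5). So does the second, because $V(z^+-z)=\frac12\|\Delta\|_S^2+\frac12\|\Delta'\|_C^2$.

For the third, let $a=\|\Delta\|_{P^{-1}}$ and $a'=\|\Delta'\|_{Q^{-1}}$. Condition (5) implies $\|Q^{-1/2}JP^{1/2}\|\le1$. Hence
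$$\|Cv\|_Q=\|J\Delta-\Delta'\|_{Q^{-1}}\le a+a',\qquad \|Sx\|_P\le\|g\|_P+\|Cv\|_Q\le2a+a'.$$
Therefore $2\eta V(z)\le\|Sx\|_P^2+\|Cv\|_Q^2\le7D$. ∎

The hypotheses of Theorem 1(a) imply (5), which proves that part.

**Fixed steps.** The first row of Table 1 is a standard calculation. Let $\rho=0$, $P\prec I/L$ and $Q=\sigma_wI\prec2C^{-1}$. An eigenvector $(x,y)$ of the iteration has $y\ne0$, so take $\|y\|=1$. Eliminating $x$ shows that its eigenvalue $\zeta$ satisfies
$$(\zeta-1)^2+a_1(\zeta-1)+a_0=0,\qquad a_1=\sigma_wy^*Cy,\quad a_0=\sigma_wy^*APA^Ty .$$
Since $APA^T\prec C$, we have $0<a_0<a_1<2$. This quadratic in $\zeta$ is positive at $\pm1$ and has constant term in $(-1,1)$. Hence $|\zeta|<1$.

## B. Analysis of General Dual Solvers

Let $\zeta_m$ be the difference between $\xi_m$ and the equilibrium of (4) for $\theta$ frozen at $\theta_m$. Let $\Delta_m=x_{m+1}-x_m$. On the eigenspace of $C$ with eigenvalue $c$,
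$$\zeta_{m+1}=F_c\zeta_m+(I-F_c)^{-1}p\,A\Delta_m,\qquad v_m=(q-csa)^T\zeta_m .\tag{6}$$
Validity gives $(q-csa)^TF_c^{j-1}(I-F_c)^{-1}p=\sum_{i\ge j}k_i(c)=e_j(c)/c$. The primal gradient $g_m=Sx_m-A^Tv_m$ is therefore
$$g_m=Sx_m-\sum_{j=1}^mR_j\Delta_{m-j}-t_m,\tag{7}$$
where $t_m$ is linear in $\zeta_0$. Both $t_m$ and the symmetric matrices $R_j$ decay geometrically.

### B.1. Convergence

Since $P_m\preceq\sigma_\theta I$, we have $\Delta_m^Tg_m\le-\|\Delta_m\|^2/\sigma_\theta$. Also,
$$\Delta_m^TSx_m=\tfrac12\big(\|x_{m+1}\|_S^2-\|x_m\|_S^2-\|\Delta_m\|_S^2\big).\tag{8}$$
Let $E^2=\sum_{m<M}\|\Delta_m\|^2$. Parseval's identity gives
$$\sum_{m<M}\Big(\tfrac12\|\Delta_m\|_S^2+\sum_{j=1}^m\Delta_m^TR_j\Delta_{m-j}\Big)\le\bar\Gamma E^2 .$$
Multiplying (7) by $\Delta_m^T$ and summing, we obtain
$$(1/\sigma_\theta-\bar\Gamma)E^2\le\tfrac12\|x_0\|_S^2+E\Big(\sum_m\|t_m\|^2\Big)^{1/2}.$$
Put $s_m=\|x_m\|^2+\|\zeta_m\|^2$. We have shown that $\sum_m\|\Delta_m\|^2=O(s_0)$. By (6), the same bound holds for $\sum\|\zeta_m\|^2$. It also holds for $\sum\|x_m\|^2$, because $Sx_m=g_m+A^Tv_m$ and $\|g_m\|\le\|\Delta_m\|/p_0$.

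Thus $\sum_ms_m\le Ks_0$, with $K$ independent of the schedule. Applying this from time $m$ shows that the tails $T_m=\sum_{i\ge m}s_i$ satisfy $T_m\le K(T_m-T_{m+1})$. They decay geometrically, which proves Theorem 4(a).

### B.2. Divergence

We first construct a trajectory, and then a schedule that produces it. A step $\Delta$ can be realized from a gradient $g$ whenever
$$\|\Delta\|^2/\sigma_\theta+\Delta^Tg<0 .\tag{9}$$
Indeed, for small $\epsilon>0$ the matrix
$$P=\frac{\Delta\Delta^T}{-\Delta^Tg}+\epsilon\Big(I-\frac{gg^T}{\|g\|^2}\Big)\tag{10}$$
is positive definite and satisfies $P\preceq\sigma_\theta I$ and $-Pg=\Delta$.

*An oscillation that satisfies (9) on average.* By continuity, there are a unit vector $u$ and a rational multiple $\omega\in(0,\pi)$ of $\pi$ such that $u^T\Gamma(\omega)u>1/\sigma_\theta$. For $m\in\mathbb Z$, define the periodic sequences
$$\hat x_m=\cos(m\omega)u,\qquad \hat\Delta_m=\hat x_{m+1}-\hat x_m,\qquad \hat g_m=S\hat x_m-\sum_{j\ge1}R_j\hat\Delta_{m-j},$$
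and $a_m=\|\hat\Delta_m\|^2/\sigma_\theta+\hat\Delta_m^T\hat g_m$.

Let $\nu>0$ be the mean of $\|\hat\Delta_m\|^2$ over a period. The mean of $\hat\Delta_m^TR_j\hat\Delta_{m-j}$ is $\nu\cos(j\omega)u^TR_ju$. Together with (8), this shows that the mean of $a_m$ is
$$\bar a=\nu\big(1/\sigma_\theta-u^T\Gamma(\omega)u\big)<0 .$$

*Enforcing (9) at every step.* We add a large component in a second direction. Small movements along it absorb the fluctuations of $a_m$. Since $d\ge2$, there is $\bar x$ with $u^TS\bar x=0$ and $\bar x^TS\bar x=1$. Let $\alpha=-\bar a/2$, and choose a periodic sequence $\ell_m$ with $\ell_{m+1}-\ell_m=\bar a-a_m$. For small $h>0$, put $\tau=1+\alpha h^2$ and
$$x_m=\tau^m\big(\bar x+h\hat x_m+h^2\ell_m\bar x\big),\qquad m\in\mathbb Z .$$

Define $\zeta_m$ by summing (6) from $-\infty$. The series converges, and $g_m=Sx_m-\sum_{j\ge1}R_j\Delta_{m-j}$. Using $|\tau^{-j}-1|\le j\alpha h^2$ and $\sum_jj\|R_j\|<\infty$, we get, uniformly in $m$,
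$$\tau^{-m}\Delta_m=h\hat\Delta_m+h^2(\alpha+\bar a-a_m)\bar x+O(h^3),$$
$$\tau^{-m}g_m=S\bar x+h\hat g_m+O(h^2).$$
Since $\hat\Delta_m^TS\bar x=0$, it follows that
$$\tau^{-2m}\big(\|\Delta_m\|^2/\sigma_\theta+\Delta_m^Tg_m\big)=h^2\big(a_m+\alpha+\bar a-a_m\big)+O(h^3)=-\alpha h^2+O(h^3).$$

Thus (9) holds at every step when $h$ is small. The sequences $\tau^{-m}\Delta_m$ and $\tau^{-m}g_m$ are periodic, so (10) defines a periodic schedule. It produces the trajectory $(x_m,\zeta_m)$, which is multiplied by a fixed factor above one in each period. This proves Theorem 4(b).

For the gradient update, $\sum_{j\ge1}e_j(c)=1/(\sigma_wc)$. Hence $\Gamma(0)=\Gamma$, and Theorem 1(b) follows. ∎

## C. Analysis of a Bounded Ratio

Let $p_0=1/\beta_+$ and $p_1=1/\beta_-$, and put
$$p=\tfrac12(p_0+p_1),\qquad r=\tfrac12(p_1-p_0),\qquad \bar p=\sqrt{p_0p_1},\qquad \chi=\sqrt{p_1}-\sqrt{p_0}.$$
An iteration in Theorem 2 is an Euler step of length $\sigma_m$ for
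$$\dot x=-pg+f,\qquad \dot y=-Ax-Cy,\qquad g=\rho x-A^Ty,$$
with an input satisfying $\|f\|\le r\|g\|$. For $f=0$ this system is asymptotically stable. Indeed, $\|x\|^2/p+\|y\|^2$ has derivative $-2\rho\|x\|^2-2\|y\|_C^2$, and $y\equiv0$ forces $x=0$.

We bound the gain from $f$ to $g$. At frequency zero it is $1/p<1/r$. At frequency $\omega>0$, take a complex unit vector $x$, with
$$g=\big(\rho I+A^T(i\omega I+C)^{-1}A\big)x,\qquad f=i\omega x+pg .$$
Write $x^*g=\omega(X-iT)$. Let $(c_j,u_j)$ be orthonormal eigenpairs of $C$, and put $s_j=\omega/c_j$ and $\nu_j=|u_j^TJx|^2/(1+s_j^2)$. Then
$$T=\sum_j\nu_j>0,\qquad X\ge\sum_j\nu_j/s_j,\qquad \beta_\star-T\ge\sum_j\nu_js_j^2 .$$
Hölder's inequality gives $T^3\le X^2(\beta_\star-T)$, which is equivalent to $X^2/(X^2+T^2)\ge T/\beta_\star$. Therefore
$$\begin{aligned}
\|f\|^2-r^2\|g\|^2&=\|i\omega x+\bar pg\|^2-\chi^2\omega^2T\\
&\ge\omega^2\big(\bar p^2X^2+(1-\bar pT)^2-\chi^2T\big)\\
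&\ge\omega^2\Big(\frac{X^2}{X^2+T^2}-\chi^2T\Big)\ \ge\ \omega^2T\big(1/\beta_\star-\chi^2\big).
\end{aligned}\tag{11}$$
The first inequality projects onto $x$, and the second minimizes over $\bar p$.

Under (3), the last expression is positive. The gain tends to zero at high frequency, so its supremum is below $1/r$. For a stable system with this property, the strict bounded real lemma (Zhou et al., 1996) provides a positive definite quadratic form $W$ and $c>0$ with
$$\dot W\le\|f\|^2-r^2\|g\|^2-2cW .$$
Hence $W(z_{m+1})\le(1-2c\sigma_m+O(\sigma_m^2))W(z_m)$, which proves convergence.

For the converse, let $\rho=0$, $A=aI$, $C=c_1I$ and $\omega=c_1\sqrt{\bar p\beta_\star}$. Every inequality in (11) is then an equality, so $\|f\|\le r\|g\|$. Identify a coordinate plane with $\mathbb C$, and set
$$x_m=(1+i\sigma\omega)^m,\qquad y_m=-ax_m/(c_1+i\omega).$$
These sequences satisfy the dual recursion. They satisfy the primal recursion with input $f_m=i\omega x_m+pg_m$.

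A scaled reflection $E_m$ with $\|E_m\|\le r$ maps $g_m$ to $-f_m$. The schedule $P_m=\sigma(pI+E_m)$ therefore lies in the band and produces $x_m$, which is unbounded. ∎

## D. Analysis of SVRG, SAGA and GTD2

All three estimates are conditionally unbiased, and each $B_t$ is affine. Under a deterministic schedule, the expected iterates therefore follow (1)–(2). If $\beta\le\beta_\star$, then $\sigma_\theta=\sigma_w/\beta$ satisfies $\sigma_\theta\lambda_{\max}(\Gamma)>1$. Theorem 3(b) thus follows from Theorem 1(b).

For part (a), the bound $\beta_m\ge\beta$ gives $J^TQ_m^{-1}J\preceq(1-2\delta)P_m^{-1}$. Hence (5) holds when $h_0$ is small. Below, expectations are conditional on the past, and $D$ refers to the batch step from the current point.

For SVRG and SAGA, let $Y=\frac1n\sum_tV(z-z^{(t)})$, where $z^{(t)}$ are the errors of the stored points. The variance of a step, measured by $V$, is at most $Kh_0^2Y$ for a constant $K$ depending only on the problem. Since $V$ is quadratic, Lemma 1 gives
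$$\mathbb EV(z^+)\le V(z)-\delta D+Kh_0^2Y,\qquad \mathbb EV(z^+-z)\le D+Kh_0^2Y .$$
We also use $V(a+a')\le(1+s)V(a)+(1+1/s)V(a')$ for $s>0$.

**SAGA.** Each stored point is reset with probability $1/n$. Taking $s=1/(2n)$ gives
$$\mathbb EY^+\le\Big(1-\frac1{2n}\Big)Y+3n(D+Kh_0^2Y).$$
With $c=\delta/(6n)$, it follows that
$$\mathbb E[V(z^+)+cY^+]\le V(z)-\tfrac\delta2D+\Big(1-\frac1{2n}+O(h_0^2)\Big)cY .$$

**SVRG.** Within an epoch, taking $s=1/N$ gives
$$\mathbb EY^+\le(1+1/N)Y+2N(D+Kh_0^2Y).$$
At inner step $j$, use the weight $c_j=\frac\delta{4N}(1+2/N)^{-j}$, which is at least $\frac\delta{4N}e^{-2}$. Then
$$\mathbb E[V(z^+)+c_{j+1}Y^+]\le V(z)-\tfrac\delta2D+\Big(1-\frac1{N+2}+O(h_0^2)\Big)c_jY .$$
The reset at the end of an epoch sets $Y$ to zero, and so only lowers this potential.

In both cases, the factor in parentheses is at most $1-1/(4N)$ for small $h_0$. The claimed rate follows from $D\ge\eta V(z)/4$ and $Y_0=0$.

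**GTD2.** Put $h_m=\max\{\|P_m\|,\|Q_m\|\}$. The variance of a step is at most $Kh_m^2(1+V(z_m))$, so
$$\mathbb EV(z_{m+1})\le(1+Kh_m^2)V(z_m)+Kh_m^2-\tfrac\delta4\eta_mV(z_m).$$
Since $\sum h_m^2<\infty$, the theorem of Robbins & Siegmund (1971) shows that, almost surely, $V(z_m)$ converges and $\sum\eta_mV(z_m)<\infty$. As $\sum\eta_m=\infty$, the limit is zero. ∎

## E. The Best Linear Dual Solver

Let $\Phi(\omega,c)=1+2\sum_{j\ge1}e_j(c)\cos(j\omega)$, and let $\Lambda$ be its maximum over $\omega$ and $c\in[\lambda/\kappa,\lambda]$. The mean of $\Phi$ in $\omega$ is one, so $\Lambda\ge1$. On $\mathcal P$,
$$\Gamma(\omega)=\tfrac12A^TC^{-1/2}\Phi(\omega,C)C^{-1/2}A\preceq\tfrac12L\Lambda I .$$
Equality is attained by $C=cI$ and $A=\sqrt{Lc}\,I$ at a maximizing pair $(\omega,c)$. These matrices arise from $d$ orthogonal features of length $\sqrt{dc}$, with $\phi_t'=(1-\sqrt{L/c})\phi_t/\gamma$. It remains to bound $\Lambda$.

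### E.1. Upper bound

Let $w_m$ be the iterate of Nesterov's constant-momentum method after the step that uses $\theta_m$. Then $e_j(c)$ is its relative error after $j$ steps on $f(t)=ct^2/2$, started from rest. Its standard guarantee (Nesterov, 2004, Section 2.2) is
$$f(t_j)\le(1-\kappa^{-1/2})^j\Big(f(t_0)+\frac\lambda{2\kappa}t_0^2\Big).$$
Hence $|e_j(c)|\le\sqrt2\,\big(1-\frac1{2\sqrt\kappa}\big)^j$. Summing gives $\Lambda\le6\sqrt\kappa$.

### E.2. Lower bound

Rescale $c$ so that the interval is $[c_0,1]$, with $c_0=1/\kappa$. For $M$ a power of two, let $D_M(\omega)=\frac1M\sum_{j=0}^{M-1}e^{ij\omega}$ and
$$U_M(c)=1+\frac\Lambda M-\frac1{M^2}\sum_{j,l=0}^{M-1}e_{|j-l|}(c).$$
This is a polynomial of degree less than $M$, with $U_M(0)=\Lambda/M$. On $[c_0,1]$,
$$U_M(c)=1+\frac1{2\pi}\int_{-\pi}^{\pi}|D_M(\omega)|^2\big(\Lambda-\Phi(\omega,c)\big)\,d\omega .$$
Since $\Phi\le\Lambda$ and $|D_{2M}|\le|D_M|$, we have $1\le U_{2M}\le U_M$ on this interval. We claim that
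$$U_M(c)\le\Lambda\max\{2/M,\ 80\sqrt c\}\qquad\text{for }c\in[c_0,1].\tag{12}$$

The claim holds for $M=1$, since $U_1=\Lambda$. Assume it for $M$, and put $c_1=(40M)^{-2}$. For $c\ge c_1$, the claim for $2M$ follows from $U_{2M}\le U_M$. It remains to prove $U_{2M}(c)\le\Lambda/M$ for $c_0\le c<c_1$, so we may assume $c_0<c_1$.

Define a polynomial $\psi$ of degree $M$ by
$$\psi(\sin^2\varphi)=\frac{\sin((2M+1)\varphi)}{(2M+1)\sin\varphi}.$$
It satisfies $\psi(0)=1$ and $|\psi(c)|\le\min\{1,\ 1/(2M\sqrt c)\}$ on $[0,1]$. The product $\Psi=\psi U_{2M}$ has degree at most $3M$. By (12), $|\Psi|\le40\Lambda/M$ on $[c_0,1]$.

Markov's inequality states that a polynomial $f$ of degree $k$ satisfies $\|f'\|_\infty\le2k^2\|f\|_\infty$ on $[0,1]$. Thus $\Psi$ varies by at most $\frac{18}{1600}\|\Psi\|_\infty$ on $[0,c_1]$. This interval contains $c_0$, so $\|\Psi\|_\infty\le41\Lambda/M$. For $c\le c_1$, we conclude that
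$$\Psi(c)\le\frac\Lambda{2M}+\frac{18\cdot41}{1600}\,\frac\Lambda M<0.97\,\frac\Lambda M .$$
Markov's inequality also gives $\psi(c)\ge1-2/1600$ there. Hence $U_{2M}(c)\le\Lambda/M$, which completes the induction.

Taking $c=c_0$ and $M\to\infty$ in (12) gives $1\le80\Lambda/\sqrt\kappa$. ∎

## F. Analysis of Scalar Step Sizes

Put $X=C^{-1/2}Ax$ and $Y=-C^{1/2}y$. For $\rho=0$ and scalar steps, (1)–(2) is the Euler scheme with step $\sigma_{w,m}$ for
$$\dot X=-a\,C^{-1/2}AA^TC^{-1/2}\,Y,\qquad \dot Y=C(X-Y),\tag{13}$$
where $a=1/\beta_m$.

**Lemma 2.** *Run (13) with $a=a_1>0$ for a time $t_1$, and then with $a=0$ for a time $t_2$. If the resulting linear map $\mathcal M$ has spectral radius above one, then some regular schedule with $\beta_m\ge1/a_1$ diverges.*

*Proof.* In cycle $i$, use the dual step $h_i=hR^{-i}$. Use the primal step $a_1h_i$ for $\lceil t_1/h_i\rceil$ iterations, and then $a_1h_i/R$ for $\lceil t_2/h_i\rceil$ iterations. This schedule is regular. For large $R$ and small $h$, all its cycle maps are uniformly as close to $\mathcal M$ as we wish.

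Write $z=z_++z_-$, using the invariant subspaces of $\mathcal M$ for eigenvalues of modulus above one and at most one. Choose norms in which $\mathcal M$ expands $z_+$ by at least $\tau_+$ and $z_-$ by at most $\tau_-$, where $\tau_+>\tau_->1$. Every map close enough to $\mathcal M$ preserves the cone $\|z_-\|\le\|z_+\|$. On that cone, it expands $\|z_+\|$ by a fixed factor above one.

Some trajectory is therefore unbounded. Its primal part is unbounded too, because (2) with small steps keeps $w_m$ bounded whenever $\theta_m$ is bounded. ∎

**Proof of Theorem 6(a).** Restrict (13) to a common eigenvector of $C$ and $AA^T$ on which $C^{-1}AA^TC^{-1}$ has eigenvalue $\beta_\star$. After rescaling time,
$$\dot X=-kY,\qquad \dot Y=X-Y,\qquad k=a\beta_\star .$$
This is a damped oscillator with variable stiffness, for which the following strategy and its constant are classical (Levin, 1961).

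Start from $X=Y=1$, and put $\nu=\sqrt{k-1/4}$. Then $Y(t)=e^{-t/2}\big(\cos\nu t+\frac{\sin\nu t}{2\nu}\big)$. Its first zero is
$$t_1=\frac{\pi-\arctan2\nu}{\nu},\qquad\text{where}\quad X(t_1)=-\sqrt k\,e^{-t_1/2}.$$
For $k=3.05$, we have $t_1/2<0.557<\log\sqrt k$, so $X(t_1)<-1$. Once $a=0$, the value of $X$ stays fixed and $Y$ tends to $X$. As $t_2\to\infty$, the cycle map therefore tends to a map with eigenvector $(1,1)$ and eigenvalue $X(t_1)$. Lemma 2 applies for large $t_2$.

**Proof of Theorem 6(b).** Take one lap of a deterministic cycle on six states, with features
$$\phi(s)=\sqrt2\,\big(\cos\tfrac{\pi s}3,\ \sqrt\epsilon\,\sin\tfrac{\pi s}3\big),\qquad \epsilon=1/\kappa .$$
Then $C=\operatorname{diag}(1,\epsilon)$ and $A=C^{1/2}(I-\gamma O^T)C^{1/2}$, where $O$ is the rotation by $\pi/3$. Let $u,u'$ be the columns of $I-\gamma O^T$. Then $u=(1-\gamma/2,\ \gamma\sqrt3/2)$, and $u_2>u_1>0$ because $\gamma\ge3/4$.

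Set $a=k\epsilon$, and measure time in units of $1/\epsilon$. Equation (13) becomes
$$\dot X=-k(uu^T+\epsilon u'u'^T)Y,\qquad \epsilon\dot Y_1=X_1-Y_1,\qquad \dot Y_2=X_2-Y_2 .$$
By Tikhonov's singular perturbation theorem (Khalil, 2002, Chapter 11), its flow over any fixed positive time converges, as $\epsilon\to0$, to the flow with $Y_1$ replaced by $X_1$. This limiting flow preserves the plane $X=\xi u$, $Y=(u_1\xi,\,u_2\zeta)$, on which
$$\dot\xi=-k(u_1^2\xi+u_2^2\zeta),\qquad \dot\zeta=\xi-\zeta .$$

Run this system for time $k^{-1/2}$, and then freeze $\xi$ for time $k$. As $k\to\infty$, the first phase leaves $\zeta$ unchanged and sends $\xi$ to $-(u_2/u_1)^2\zeta$. The second phase sends $\zeta$ to $\xi$. The limiting cycle map thus has the eigenvalue $-(u_2/u_1)^2<-1$.

Fix a large $k$. For all small $\epsilon$, the cycle map of (13) has spectral radius above one, and Lemma 2 applies with $1/a_1=\kappa/k$.

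In both parts, the statement about the stochastic methods follows from unbiasedness, as in Appendix D. ∎
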